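# A Bézout Theorem for Randomly Translated Convex Equations

Claude

*Autonomous unpublished manuscript*

We consider the solution set of $m$ equations $G_i(z-t_i)=0$ in $\mathbb R^N$, where each $G_i$ is convex, has a negative minimum and has a bounded sublevel set $K_i=\{G_i\le0\}$. No differentiability is assumed. The translations are uniformly distributed among those for which the sets $K_i+t_i$ have a common point. If the $K_i$ are centrally symmetric, then the sum of the Betti numbers of the solution set has mean at most $2^m$, and this constant is optimal for all $2\le m\le N$. The bound holds without symmetry if the $K_i$ are moved by random isometries.

For translations of arbitrary $K_i$, the probability that this sum exceeds $2^m\lambda$ is at most $C(N,p)\lambda^{-p}$. Here $p=N/(N-2)$ for $N\ge4$, $p$ is any number in $(1,3)$ for $N=3$, and $p=4$ for $N=2$. Examples with two equations show that the exponents $N/(N-2)$, $3$ and $4$ cannot be exceeded.

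*Keywords:* convex equation, implicit function, Betti number, mixed subdivision, translative integral geometry

*2020 Mathematics Subject Classification:* 52A20, 52A22, 26B10, 60D05

## 1. Introduction

A system of convex inequalities has a convex solution set. For a system of convex equations there is no such restriction: already two equations can define a set with arbitrarily many components. For polynomial equations the topology is bounded in terms of the degrees, by Bézout's theorem and its extension to Betti numbers [13]. We show that convexity can replace the degree when the equations are in random position.

Let $N,m\ge2$ and consider the system

$$G_i(z-t_i)=0,\qquad i=1,\dots,m,\qquad z\in\mathbb R^N. \tag{1}$$

We assume that $G_i:\mathbb R^N\to\mathbb R$ is convex, that $K_i=\{G_i\le0\}$ is bounded, and that $\min G_i<0$. Thus the $K_i$ are arbitrary convex bodies (compact convex sets with interior points), and the solution set is

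$$M(t)=\bigcap_{i=1}^m(\partial K_i+t_i).$$

A common translation is irrelevant, so we normalize $t_1=0$ and regard $t$ as a point of $\mathbb R^{N(m-1)}$. Writing $|\cdot|$ for the Lebesgue measure of a set, we put

$$\Omega=\Big\{t:\ \bigcap_{i=1}^m(K_i+t_i)\ne\emptyset\Big\},\qquad V(K_1,\dots,K_m)=|\Omega|.$$

Let $b(M(t))$ be the sum of the Čech Betti numbers of $M(t)$ over a fixed field. If $M(t)$ is finite, this is the number of solutions. We prove two estimates for $t$ uniformly distributed in $\Omega$.

First, if all $K_i$ are centrally symmetric, then

$$\mathbf E\,b(M(t))\le2^m \tag{2}$$

in every dimension (Corollary 3.2). The constant is the Bézout number of $m$ quadrics, and it is optimal for $m\le N$.

Second, call $p$ *admissible* if

$$p=4\quad(N=2),\qquad 1<p<3\quad(N=3),\qquad p=\frac N{N-2}\quad(N\ge4).$$

Then, without any symmetry,

$$\mathbf P\big(b(M(t))>2^m\lambda\big)\le C(N,p)\,\lambda^{-p}\qquad\forall\,\lambda>0 \tag{3}$$

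(Theorem 4.3). For $m=2$ these exponents are optimal, except that the endpoint $p=3$ for $N=3$ remains undecided.

Würker [17] studied when the local implicit functions of a convex system are convex or concave. His observation that intersections of convex surfaces can have very different shapes is the starting point of this paper. Further local results are the implicit function theorem for differences of convex functions [16] and the transversality theory in [19].

The global results come from integral geometry. Poincaré's formula gives the mean volume of intersections of surfaces, and thus the mean number of points for $m=N$ [15]. Integral formulas for the Euler characteristic and for curvature measures of intersections of nonsmooth convex surfaces are proved in [11], [10] and [6]. These are signed quantities and give no upper bound for Betti numbers. Yomdin [18] bounds Betti numbers of typical fibres of differentiable mappings, using bounds on higher derivatives. To our knowledge, neither (2) for $m<N$ nor (3) was known. An important precursor of (2) in toric geometry is discussed after Theorem 2.2.

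The main step is an explicit pointwise majorant for the Betti numbers of the intersection of a closed and an open convex set. We obtain it from a random mixed subdivision of the Minkowski sum and estimate it by Fourier analysis.

We first cite the topological facts that are needed. For a locally compact subset $X$ of a Euclidean space let $b(X)=\sum_j\dim H^j_c(X)\in[0,\infty]$, where $H_c^*$ is sheaf cohomology with compact supports and coefficients in the fixed field. For compact $X$ this is Čech cohomology. For compact manifolds and polyhedra it gives the usual Betti numbers.

**Theorem 1.1.**

(i) *If $Y\subseteq X$ is closed, there is a long exact sequence*
$$\dots\to H_c^j(X\setminus Y)\to H^j_c(X)\to H^j_c(Y)\to H^{j+1}_c(X\setminus Y)\to\dots$$
*Hence each of $b(X)$, $b(Y)$, $b(X\setminus Y)$ is at most the sum of the other two.*

(ii) *A proper continuous surjection with contractible fibres induces an isomorphism on $H_c^*$.*

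(iii) *If compact sets $X_j$ decrease to $X$, then $H^*_c(X)$ is the direct limit of the $H^*_c(X_j)$. Hence $b(X)\le\liminf b(X_j)$.*

(iv) *$b(X\times\mathbb R)=b(X)$. A nonempty convex set which is compact or relatively open has $b=1$.*

**Remark.** These facts can be found in [3, Chapter II].

They also settle measurability. Let $X(t)$ be a family of compact sets with closed graph, and let $X_j(t)$ be the union of the closed dyadic cubes of side $2^{-j}$ that meet $X(t)$. Then $X_j(t)$ is a Borel function of $t$ with countably many values. By (iii),
$$b(X(t))=\sup_j\ \inf_{k\ge j}\ \operatorname{rank}\big(H^*_c(X_j(t))\to H^*_c(X_k(t))\big),$$
so $b(X(t))$ is a Borel function.

## 2. Pairs of convex bodies

For convex bodies $A,B\subset\mathbb R^N$ and $s\in\mathbb R^N$ put

$$\beta_{A,B}(s)=b\big(A\cap(\operatorname{int}B+s)\big).$$

Since $A$ is compact and contractible, Theorem 1.1(i) gives

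$$\beta_{A,B}(s)=\big|\,b\big(A\setminus(\operatorname{int}B+s)\big)-1\,\big|. \tag{4}$$

In particular $\beta_{A,B}$ is a Borel function.

We use the mixed subdivisions familiar from sparse elimination [9]. Let $\mathcal A,\mathcal B$ be at most countable subsets of $\mathbb R^N\times\mathbb R$. We write their elements as $(a,\varphi)$ and $(b,\psi)$ and call the last coordinate the height.

A *basis* consists of $k+1$ elements $(a_i,\varphi_i)$ of $\mathcal A$ and $l+1$ elements $(b_j,\psi_j)$ of $\mathcal B$, where $k,l\ge0$ and $k+l=N$, such that

$$\Delta:=|\det(a_1-a_0,\dots,a_k-a_0,\ b_1-b_0,\dots,b_l-b_0)|>0. \tag{5}$$

For $S=\operatorname{conv}(a_0,\dots,a_k)$ and $T=\operatorname{conv}(b_0,\dots,b_l)$ we have

$$|S-T|=|S+T|=\frac{\Delta}{k!\,l!}. \tag{6}$$

A basis determines unique $\xi\in\mathbb R^N$ and $c,c'\in\mathbb R$ with

$$\varphi_i=\langle\xi,a_i\rangle+c\quad(0\le i\le k),\qquad\psi_j=\langle\xi,b_j\rangle+c'\quad(0\le j\le l). \tag{7}$$

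The *residuals* of the remaining elements of $\mathcal A$ and $\mathcal B$ are the numbers $\varphi-\langle\xi,a\rangle-c$ and $\psi-\langle\xi,b\rangle-c'$. The pair $(\mathcal A,\mathcal B)$ is *generic* if no basis has a zero residual. A *cell* is a basis all of whose residuals are positive. We put

$$n_{\mathcal A,\mathcal B}(s)=\sum_{\text{cells}}\mathbf 1_{S-T}(s).$$

**Lemma 2.1.** *Let $(\mathcal A,\mathcal B)$ be finite and generic. Suppose that the convex hulls $A$ of the points $a$ and $B$ of the points $b$ have interior points. Then*

(i) $\int n_{\mathcal A,\mathcal B}(s)\,ds\le|A+B|$;

(ii) *$\beta_{A,B}(s)\le n_{\mathcal A,\mathcal B}(s)$ for almost all $s$.*

**Proof.** In this proof $i$ and $j$ index all elements of $\mathcal A$ and $\mathcal B$, and $\lambda,\mu$ are probability vectors.

(i) On $A+B$ define
$$F(w)=\min\Big\{\sum\lambda_i\varphi_i+\sum\mu_j\psi_j\ :\ \sum\lambda_ia_i+\sum\mu_jb_j=w\Big\}.$$
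For each cell, $F(w)\ge\langle\xi,w\rangle+c+c'$, with equality on $S+T$. Hence $\nabla F=\xi$ in the interior of $S+T$. A cell is determined by $\xi$, because it consists of the minimizers of $\varphi-\langle\xi,a\rangle$ and of $\psi-\langle\xi,b\rangle$. So the sets $S+T\subseteq A+B$ have disjoint interiors, and (6) gives (i).

(ii) Consider the polytope
$$Q=\Big\{(\lambda,\mu)\ge0:\ \sum\lambda_i=\sum\mu_j=1,\ \ \sum\lambda_ia_i-\sum\mu_jb_j=s\Big\}$$
and its subset $X=\{(\lambda,\mu)\in Q:\ \mu_j>0\ \forall j\}$.

The affine map $\mu\mapsto\sum\mu_jb_j+s$ sends the open probability simplex onto $\operatorname{int}B+s$. It is a trivial bundle whose fibre is a Euclidean space. Indeed, a partition of unity gives a continuous section, and the bounded, relatively open convex fibres can be stretched radially from this section. Forgetting $\lambda$ is a proper map with convex fibres from $X$ onto the part of this bundle over $A\cap(\operatorname{int}B+s)$. Therefore Theorem 1.1(ii), (iv) give
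$$b(X)=\beta_{A,B}(s).$$

The $N+2$ equations defining $Q$ have the columns $(a_i,1,0)$ and $(-b_j,0,1)$. The vectors $(s,1,1)$, $s\in\mathbb R^N$, span a subspace of dimension $N+1$ which contains no column. Hence, for $s$ outside finitely many hyperplanes, $(s,1,1)$ is not in the span of any $N+1$ columns. Fix such an $s$.

Each vertex $v$ of $Q$ then has exactly $N+2$ positive variables, and these form a basis. The nonbasic variables are local coordinates on $Q$ at $v$. Thus the faces through $v$ correspond to the subsets $J$ of the nonbasic variables: in the relative interior of the face, exactly the basic variables and those in $J$ are positive.

We order the faces by a linear function, as in the usual computation of the $h$-vector of a simple polytope [20]. Let $L=\sum\lambda_i\varphi_i-\sum\mu_j\psi_j$. With $\xi,c,c'$ belonging to the basis of $v$, we have on $Q$

$$L=L(v)+\sum_i\big(\varphi_i-\langle\xi,a_i\rangle-c\big)\lambda_i-\sum_j\big(\psi_j-\langle\xi,b_j\rangle-c'\big)\mu_j. \tag{8}$$

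By genericity $L$ is constant on no edge, so each face has a unique top vertex. Let $J_-$ be the set of nonbasic variables with a negative coefficient in (8), and let $J_\mu$ be the set of all nonbasic variables $\mu_j$. The relatively open faces that lie in $X$ and have top vertex $v$ are exactly those with
$$J_\mu\subseteq J\subseteq J_-.$$

If $J_\mu$ is a proper subset of $J_-$, fix $\nu\in J_-\setminus J_\mu$ and pair each $J\not\ni\nu$ with $J\cup\{\nu\}$. The union of the two open faces is the relative interior of a polytope together with the relative interior of one facet. Its complement in that polytope is compact and contractible, so the union has $b=0$. If $J_\mu=J_-$, there is a single open face, with $b=1$. In all other cases there is no face.

Order these pieces by the value of $L$ at their top vertex, and for each vertex by the cardinality of $J\setminus\{\nu\}$. Every initial union is closed in $X$. By Theorem 1.1(i), $b(X)$ is at most the number of vertices with $J_\mu=J_-$. By (8), this equality means that all residuals are positive. So each such vertex gives a cell with $s\in S-T$, and different vertices give different cells. $\square$

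We now choose $\mathcal A$ and $\mathcal B$ at random. For a convex body $A$ and $\xi\in\mathbb R^N$ let
$$Z_A(\xi)=\int_Ae^{\langle\xi,a\rangle}\,da,$$
and let $P_{A,\xi}$ be the probability measure on $A$ with density $e^{\langle\xi,a\rangle}/Z_A(\xi)$. For two bodies put
$$\Lambda=\log Z_A+\log Z_B,\qquad\Gamma=\nabla^2\Lambda.$$
Then $\nabla\Lambda(\xi)$ is the sum of the means of $P_{A,\xi}$ and $P_{B,\xi}$, and $\Gamma=\Gamma_A+\Gamma_B$ is the sum of their covariance matrices.

The matrix $\Gamma$ is positive definite, and $\Lambda-\langle w,\cdot\rangle$ is coercive for $w\in\operatorname{int}(A+B)$. So $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^N$ onto $\operatorname{int}(A+B)$, as in [7], and

$$\int_{\mathbb R^N}\det\Gamma(\xi)\,d\xi=|A+B|. \tag{9}$$

Let $\mathbf E^{k,l}_\xi$ denote expectation over independent points $a_0,\dots,a_k$ with law $P_{A,\xi}$ and $b_0,\dots,b_l$ with law $P_{B,\xi}$. For these points, $\Delta$, $S$ and $T$ have the meaning given above.

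**Theorem 2.2.** *Let $A,B\subset\mathbb R^N$ be arbitrary convex bodies. Then for almost all $s$*

$$\beta_{A,B}(s)\le W(s):=\sum_{k+l=N}\frac1{(k+1)(l+1)}\int_{\mathbb R^N}\mathbf E_\xi^{k,l}\big[\Delta\,\mathbf 1_{S-T}(s)\big]\,d\xi. \tag{10}$$

*Furthermore,*

$$\sum_{k+l=N}\frac{\mathbf E^{k,l}_\xi\,\Delta^2}{(k+1)!\,(l+1)!}=\det\Gamma(\xi) \tag{11}$$

*and*

$$\int\beta_{A,B}(s)\,ds\le\int W(s)\,ds=|A+B|. \tag{12}$$

**Proof.** We begin with (11). Let $\bar a,\bar b$ be the two means. Then $\Delta$ is the absolute determinant of the $N+2$ independent columns $(a_i-\bar a,1,0)$ and $(b_j-\bar b,0,1)$. Their second moment matrices are $M_A=\operatorname{diag}(\Gamma_A,1,0)$ and $M_B=\operatorname{diag}(\Gamma_B,0,1)$.

The squared determinant of columns $Y_1,\dots,Y_{N+2}$ is the coefficient of $x_1\cdots x_{N+2}$ in $\det\sum x_iY_iY_i^\top$. This coefficient is multilinear in the matrices $Y_iY_i^\top$. By independence, the term with indices $k,l$ in (11) is therefore the coefficient of $x^{k+1}y^{l+1}$ in
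$$\det(xM_A+yM_B)=xy\det(x\Gamma_A+y\Gamma_B).$$
Summation gives (11). The equality in (12) now follows from (6) and (9).

Next let $\mathcal A$ and $\mathcal B$ be independent Poisson processes on $A\times\mathbb R$ and $B\times\mathbb R$, with intensities $e^\varphi\,da\,d\varphi$ and $e^\psi\,db\,d\psi$. Almost surely the pair is generic, only finitely many points lie below any given height, and the projected points are dense in $A$ and $B$.

The probability that $\mathcal A$ has no point with $\varphi\le\langle\xi,a\rangle+c$ is $\exp(-e^cZ_A(\xi))$, and similarly for $\mathcal B$. By the multivariate Mecke formula [12, Theorem 4.4], the cells of type $(k,l)$ contribute to $\mathbf E\,n_{\mathcal A,\mathcal B}(s)$ the amount
$$\frac1{(k+1)!\,(l+1)!}\int_{\Delta>0}\mathbf 1_{S-T}(s)\;e^{-e^cZ_A(\xi)-e^{c'}Z_B(\xi)}\prod_{i=0}^ke^{\varphi_i}\,da_i\,d\varphi_i\prod_{j=0}^le^{\psi_j}\,db_j\,d\psi_j.$$
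Use (7) to replace the heights by $(\xi,c,c')$. The Jacobian is $\Delta$, and
$$\int_{\mathbb R}e^{(k+1)c}\exp(-e^cZ)\,dc=k!\,Z^{-k-1}.$$
It follows that
$$\mathbf E\,n_{\mathcal A,\mathcal B}(s)=W(s).$$

Any finitely many cells are also cells of a finite truncation of $(\mathcal A,\mathcal B)$. So Lemma 2.1(i) gives $\int n_{\mathcal A,\mathcal B}\le|A+B|$ almost surely. The expectation of this integral is $|A+B|$, and hence almost surely

$$\int n_{\mathcal A,\mathcal B}(s)\,ds=|A+B|. \tag{13}$$

Fix a realization with all these properties and write $n=n_{\mathcal A,\mathcal B}$. After a translation we may assume $0\in\operatorname{int}A$. Let $\mathcal A^h,\mathcal B^h$ consist of the points of height at most $h$, and let $A^h,B^h$ be the convex hulls of their projections. Put $\rho_j=1+1/j$. By density we can choose $h_j\uparrow\infty$ such that $B^{h_j}$ has interior points and $\rho_jA^{h_j}\supseteq\rho_{j+1}A$.

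Then $A_j=\rho_jA^{h_j}$ decreases to $A$, and the interior of $B_j=B^{h_j}$ increases to $\operatorname{int}B$. Thus the compact sets $A_j\setminus(\operatorname{int}B_j+s)$ decrease to $A\setminus(\operatorname{int}B+s)$. They are eventually empty if their limit is empty. Let $n_j$ be the counting function of the finite generic pair $(\rho_j\mathcal A^{h_j},\mathcal B^{h_j})$, where positions and heights are both scaled. By (4), Theorem 1.1(iii) and Lemma 2.1(ii),
$$\beta_{A,B}\le\liminf_j\beta_{A_j,B_j}\le\liminf_jn_j\qquad\text{a.e.}$$

For large $j$, a given cell $(S,T)$ of $(\mathcal A,\mathcal B)$ yields the cell $(\rho_jS,T)$ of the $j$-th pair, with the same $\xi$. Hence $\liminf n_j\ge n$ a.e. On the other hand, Fatou's lemma, Lemma 2.1(i) and (13) give
$$\int\liminf_j n_j\le\lim_j|A_j+B_j|=|A+B|=\int n.$$
So $\liminf n_j=n$ a.e., and $\beta_{A,B}\le n$ a.e. Taking expectations and using Fubini's theorem proves (10), and with it (12). $\square$

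**Remark.** For lattice polytopes, the cohomology of the set difference of two translated polytopes describes the weight spaces in the cohomology of a toric line bundle [1]. Integrals over the translation correspond to the asymptotic cohomological functions of [8]. From this viewpoint the inequality $\int\beta_{A,B}\le|A+B|$ is the toric case of the algebraic form [2] of Demailly's Morse inequalities [5], and we claim no novelty for it. The new assertion is the pointwise majorant (10), on which Section 4 depends.

## 3. Systems in random position

For $I\subseteq\{1,\dots,m\}$ let $V_I$ be the value of $V$ after each $K_i$, $i\in I$, has been replaced by $-K_i$. In particular $V_\emptyset=V_{\{1,\dots,m\}}=|\Omega|$.

**Theorem 3.1.** *For arbitrary convex bodies $K_1,\dots,K_m\subset\mathbb R^N$,*

$$\int b(M(t))\,dt\le\sum_{I\subseteq\{1,\dots,m\}}V_I. \tag{14}$$

**Proof.** For a locally closed set $X\subseteq\mathbb R^N$ and a convex body $K$, Theorem 1.1(i) gives
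$$b(X\cap\partial K)\le b(X\cap K)+b(X\cap\operatorname{int}K).$$
Applying this $m$ times we obtain, for every $t$,

$$b(M(t))\le\sum_Ib(X_I(t)),\qquad X_I(t)=\bigcap_{i\notin I}(K_i+t_i)\cap\bigcap_{i\in I}(\operatorname{int}K_i+t_i). \tag{15}$$

If $I$ is empty or the whole index set, then $b(X_I(t))\le\mathbf 1_\Omega(t)$.

For any other $I$ choose $i_0\notin I$ and $i_1\in I$. Introduce the coordinates
$$s=t_{i_1}-t_{i_0},\qquad r_i=t_i-t_{i_0}\quad(i\notin I),\qquad r_i=t_i-t_{i_1}\quad(i\in I),$$
where $r_{i_0}=r_{i_1}=0$. The change of variables $t\mapsto(r,s)$ preserves Lebesgue measure. Put
$$A(r)=\bigcap_{i\notin I}(K_i+r_i),\qquad B(r)=\bigcap_{i\in I}(K_i+r_i).$$
Then $X_I(t)$ is a translate of $A(r)\cap(\operatorname{int}B(r)+s)$.

The $r$ for which both sets have interior points form an open convex set. Its closure consists of the $r$ for which both are nonempty. Hence, for almost all $r$, either both sets are convex bodies or one of them is empty. Fubini's theorem gives

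$$\int|A(r)-B(r)|\,dr=|\Omega|,\qquad\int|A(r)+B(r)|\,dr=V_I, \tag{16}$$

where the second identity uses the substitution $r_i\mapsto-r_i$ for $i\in I$. By (12),
$$\int b(X_I(t))\,dt\le\int|A(r)+B(r)|\,dr=V_I.$$
Together with (15) this proves (14). $\square$

**Corollary 3.2.** *The inequality $\mathbf E\,b(M)\le2^m$ holds in each of the following cases.*

(i) *All $K_i$ are centrally symmetric, $M=M(t)$, and $t$ is uniformly distributed in $\Omega$.*

(ii) *The $K_i$ are arbitrary and $M=\bigcap_i(g_i\partial K_i+t_i)$ with $g_i\in O(N)$. The law of $(g,t)$ is the product of Haar and Lebesgue measure, restricted to the set where $\bigcap_i(g_iK_i+t_i)\ne\emptyset$ and normalized.*

**Proof.** In case (i), $-K_i$ is a translate of $K_i$, so $V_I=|\Omega|$ for all $I$. In case (ii), apply (14) to the bodies $g_iK_i$ and integrate over $g$. Haar measure is invariant under $g_i\mapsto-g_i$, so each of the $2^m$ terms integrates to the normalizing constant. $\square$

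The following example shows that the constant in (2) is optimal.

**Example 3.3.** Let $m\le N$ and $0<\varepsilon<1$. Take $K_1=[-1,1]^N$ and
$$K_i=\{z:\ |z_i|\le\varepsilon,\ \ |z_j|\le1/\varepsilon\ \ \forall j\ne i\},\qquad i=2,\dots,m.$$
Suppose that the coordinates of each $t_i$, $i\ge2$, satisfy $|t_{i,i}|<1-\varepsilon$ and $|t_{i,j}|<1/\varepsilon-1$ for $j\ne i$. Then
$$M(t)=\{z\in\partial K_1:\ z_i=t_{i,i}\pm\varepsilon,\ \ i=2,\dots,m\}.$$
This is a disjoint union of $2^{m-1}$ topological spheres of dimension $N-m$, so $b(M(t))=2^m$. Since $\Omega\subseteq\prod_{i\ge2}(K_1-K_i)$, the proportion of such $t$ in $\Omega$ tends to $1$ as $\varepsilon\to0$.

## 4. Systems with large Betti numbers

Markov's inequality and Theorem 3.1 give only a tail of order $\lambda^{-1}$. To do better we use the shape of the sets $S-T$ in (10). They typically lie in slabs of width about $1/|\xi|$ orthogonal to $\xi$, and a small set cannot have large intersections with thin slabs in many directions. The next lemma is a form of the $L^2$ estimate for the Radon transform used by Oberlin and Stein [14]. We include its short proof.

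**Lemma 4.1.** *Let $0\le\alpha\le1$ and $\alpha<N/2$. For every bounded Borel set $U\subset\mathbb R^N$ there is a function $H:S^{N-1}\to[0,\infty]$ with*
$$\|H\|_{L^2(S^{N-1})}\le C(N,\alpha)\,|U|^{1-\alpha/N}$$
*such that $|U\cap\Pi|\le w^\alpha H(\theta)$ for every slab $\Pi$ with unit normal $\theta$ and width $w>0$.*

**Proof.** If $\alpha=0$ or $|U|=0$, take $H=|U|$. Otherwise let $f(\eta)=\int_Ue^{-i\langle\eta,x\rangle}dx$. The function $\tau\mapsto f(\tau\theta)$ is the Fourier transform of the function giving the volumes of the sections of $U$ orthogonal to $\theta$. Parseval's identity yields
$$|U\cap\Pi|\le\frac1{2\pi}\int_{\mathbb R}|f(\tau\theta)|\min\Big(w,\frac2{|\tau|}\Big)d\tau\le w^\alpha H(\theta),$$
where
$$H(\theta):=\int_{\mathbb R}|f(\tau\theta)|\,|\tau|^{\alpha-1}d\tau.$$
Split this integral at $|\tau|=\tau_0=|U|^{-1/N}$. Using $|f|\le|U|$ on the inner part and the Cauchy–Schwarz inequality on the outer part, we get
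$$H(\theta)\le C\tau_0^\alpha|U|+C\tau_0^{\alpha-N/2}\Big(\int_{\mathbb R}|f(\tau\theta)|^2|\tau|^{N-1}d\tau\Big)^{1/2}.$$
By Plancherel's theorem in polar coordinates, the last factor has norm $C|U|^{1/2}$ in $L^2(S^{N-1})$. Both terms therefore have the required bound. $\square$

**Lemma 4.2.** *Let $p$ be admissible. For all convex bodies $A,B\subset\mathbb R^N$ and all Borel sets $U$,*

$$\int_U\beta_{A,B}(s)\,ds\le C(N,p)\,|A+B|^{1/p}\,|U|^{1-1/p}. \tag{17}$$

**Proof.** The assertion is invariant under invertible linear maps and under translations of $A$ and $B$. By John's theorem we may assume that $D=A+B$ contains the unit ball centred at $0$ and lies in the concentric ball of radius $N$. Then $A$ and $B$ have diameter at most $2N$. We may also assume $U\subseteq A-B$ and $|U|>0$. Constants $C$ depend only on $N$ and $p$.

Let $h_A$ be the support function of $A$. For $\xi\ne0$ consider the random variable
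$$\delta=h_A(\xi)-\langle\xi,a\rangle\ge0,$$
where $a$ has law $P_{A,\xi}$. Take polar coordinates about a point of $A$ at which $\delta=0$. On almost every ray entering $A$, the conditional density of $\delta$ is proportional to $\delta^{N-1}e^{-\delta}$ on an interval starting at $0$. Comparison with the untruncated Gamma distribution gives

$$\mathbf E\,\delta\le N,\qquad\mathbf E\,\delta^2\le N(N+1). \tag{18}$$

The same holds for $B$. Estimates of this kind are known from the entropic barrier [4]. We draw two consequences.

First, let $w$ be the width of $S-T$ in the direction $\theta=\xi/|\xi|$. Then $w\le4N$, and $|\xi|w$ is at most the sum of the values of $\delta$ at the $N+2$ random points. Hence

$$\mathbf E_\xi^{k,l}\,w^2\le C(1+|\xi|)^{-2}. \tag{19}$$

Second, (18) and $h_D(\xi)\ge|\xi|$ give
$$\langle\xi,\nabla\Lambda(\xi)\rangle\ge h_D(\xi)-2N\ge\Big(1-\frac{2N}{|\xi|}\Big)h_D(\xi).$$
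So for $R>2N$ the diffeomorphism $\nabla\Lambda$ maps $\{|\xi|\ge R\}$ into $D\setminus\operatorname{int}\big((1-2N/R)D\big)$. Therefore

$$\int_{|\xi|\ge R}\det\Gamma(\xi)\,d\xi\le\frac CR. \tag{20}$$

By (9) this also holds for $0<R\le2N$.

Now integrate (10) over $U$. Split the $\xi$-space into $\Xi_1=\{|\xi|<1\}$ and the shells $\Xi_R=\{R/2\le|\xi|<R\}$, $R=2,4,8,\dots$. This gives
$$\int_U\beta_{A,B}\le\sum_RI_R,\qquad I_R=\sum_{k+l=N}\int_{\Xi_R}\mathbf E_\xi^{k,l}\big[\Delta\,|U\cap(S-T)|\big]\,d\xi.$$
Since $|S-T|\le\Delta$, relations (9), (11) and (20) yield

$$I_R\le C\int_{\Xi_R}\det\Gamma\le CR^{-1}. \tag{21}$$

For a second estimate take $\alpha$ and $H$ as in Lemma 4.1. By (11), (19) and Hölder's inequality, for $\xi\in\Xi_R$,
$$\mathbf E_\xi^{k,l}\big[\Delta\,|U\cap(S-T)|\big]\le H(\theta)\,\mathbf E^{k,l}_\xi[\Delta\,w^\alpha]\le CR^{-\alpha}H(\theta)\sqrt{\det\Gamma(\xi)}.$$
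The Cauchy–Schwarz inequality on $\Xi_R$ then gives

$$I_R\le CR^{-\alpha}\cdot R^{N/2}\|H\|_{L^2}\cdot R^{-1/2}\le CR^{(N-1)/2-\alpha}\,|U|^{1-\alpha/N}. \tag{22}$$

It remains to sum over the dyadic values of $R$.

For $N\ge4$ let $R_0=|U|^{-2/N}$. Use (22) with $\alpha=1$ for $R\le R_0$, and (21) for $R>R_0$. Then
$$\sum_RI_R\le CR_0^{(N-3)/2}|U|^{1-1/N}+CR_0^{-1}\le C|U|^{2/N}.$$

For $N=2$ let $R_0=|U|^{-1/2}$. Use (22) with $\alpha=0$ for $R\le R_0$, and with $\alpha=3/4$ for $R>R_0$. Then
$$\sum_RI_R\le CR_0^{1/2}|U|+CR_0^{-1/4}|U|^{5/8}\le C|U|^{3/4}.$$

For $N=3$ choose $\kappa\in(0,1)$ with $2(1-\kappa)/3=1-1/p$. A weighted geometric mean of (21) and of (22) with $\alpha=1$ gives $I_R\le CR^{-\kappa}|U|^{1-1/p}$, which is summable.

In each case the exponent of $|U|$ is $1-1/p$, and (17) is proved. $\square$

**Theorem 4.3.** *Let $K_1,\dots,K_m\subset\mathbb R^N$ be arbitrary convex bodies, let $t$ be uniformly distributed in $\Omega$, and let $p$ be admissible. Then*
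$$\mathbf P\big(b(M(t))>2^m\lambda\big)\le C(N,p)\,\lambda^{-p}\qquad\forall\,\lambda>0.$$
*The constant depends neither on $m$ nor on the bodies.*

**Proof.** If $A$ and $B$ have centroid $0$, then $B\subseteq-NB$ and $A\subseteq NA$. Hence $|A+B|\le N^N|A-B|$ for all convex bodies, and (16) gives $V_I\le N^N|\Omega|$.

Let $U\subseteq\Omega$ be a Borel set and let $I$ be a nonempty proper subset of $\{1,\dots,m\}$. In the coordinates of the proof of Theorem 3.1 put $U_r=\{s:(r,s)\in U\}$. Lemma 4.2, Hölder's inequality and (16) give
$$\int_Ub(X_I(t))\,dt\le C\int|A(r)+B(r)|^{1/p}\,|U_r|^{1-1/p}\,dr\le C\,|\Omega|^{1/p}\,|U|^{1-1/p}.$$
For the two remaining sets $I$ the integral is at most $|U|$, so the last bound holds as well.

Sum over $I$, use (15), and choose $U=\{t:\ b(M(t))>2^m\lambda\}$. We get
$$2^m\lambda\,|U|\le C\,2^m\,|\Omega|^{1/p}\,|U|^{1-1/p},$$
that is, $|U|/|\Omega|\le(C/\lambda)^p$. $\square$

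Lemma 4.2 also controls small perturbations of a given system, however degenerate that system is.

**Corollary 4.4.** *Let all $K_i$ have diameter at most $1$. Let $t_1,\dots,t_m$ be independent Gaussian vectors with arbitrary means and covariance $\sigma^2\,\mathrm{Id}$, where $0<\sigma\le1$. Then for admissible $p$,*
$$\mathbf E\,b(M(t))\le C(N,p)\,2^m\Big(\frac{\sqrt m}{\sigma}\Big)^{N/p}.$$
*For $N\ge4$ the exponent $N/p$ equals $N-2$.*

**Proof.** We use (15), in which the two extreme terms are at most $1$. Fix any other $I$. The averages of the $t_i$ over $I$ and over its complement are independent of each other and of $r$. So, given $r$, the vector $s$ is Gaussian with covariance at least $(\sigma^2/m)\,\mathrm{Id}$. Its density $f$ satisfies $f\le y_0:=(\sqrt m/\sigma)^N$ and $|\{f>y\}|\le1/y$.

Since $|A(r)+B(r)|\le C$, Lemma 4.2 gives
$$\int\beta_{A(r),B(r)}\,f\,ds=\int_0^{y_0}\!\int_{\{f>y\}}\beta_{A(r),B(r)}\,ds\,dy\le C\int_0^{y_0}y^{1/p-1}\,dy=Cp\,y_0^{1/p}.$$
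Average over $r$ and sum over $I$. $\square$

The exponents in these results are determined already by systems of two equations.

**Example 4.5.** Put $d=N-1$ and write $z=(x,y)\in\mathbb R^d\times\mathbb R$. For large $k$ let
$$f_k(x)=|x|^2+k^{-2}\sum_{j=1}^d\cos(kx_j).$$
The Hessian of $f_k$ is at least the identity. Thus
$$K_1=\{f_k(x)\le y\le4d\},\qquad K_2=\{|x|^2\le y\le4d\}$$
are convex bodies, and $|\Omega|$ is bounded independently of $k$. Below, $c$ denotes positive constants depending only on $N$.

Let $t_2=(a,e)\in\mathbb R^d\times\mathbb R$ be small. The part of $M(t)$ with $x\in[-1,1]^d$ and $y<3d$ is the graph of $f_k$ over the solutions of $f_k(x)=|x-a|^2+e$. With $u=kx$ this equation reads

$$\sum_{j=1}^d\cos u_j=\ell(u):=\langle q,u\rangle+\gamma,\qquad q=-2ka,\quad\gamma=k^2(|a|^2+e). \tag{23}$$

The parameters satisfy $da\,de=2^{-d}k^{-d-2}\,dq\,d\gamma$.

Assume $\sum|q_j|\le1/(2\pi)$. Call a point $u^0\in2\pi\mathbb Z^d\cap[-k+\pi,k-\pi]^d$ *good* if $d-1\le\ell(u^0)<d$. At a good point the left side of (23) exceeds $\ell$. On the boundary of $u^0+[-\pi,\pi]^d$ the left side is at most $d-2$, whereas $\ell\ge d-3/2$. So each good point gives a nonempty open and closed subset of $M(t)$, and these subsets are disjoint. Hence $b(M(t))$ is at least the number of good points.

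(a) If $|q_j|\le1/(8dk)$ for all $j$ and $|\gamma-d+\frac12|\le\frac14$, then all the lattice points considered are good. Therefore
$$\mathbf P\big(b(M(t))\ge ck^{N-1}\big)\ge ck^{-2N}.$$

(b) Let $N\ge3$, and suppose that $\frac1{20}\le q_1\le\frac1{10}$, $\sum_{j\ge2}|q_j|\le\frac1{100}$ and $|\gamma|\le\frac k{100}$. Along each row of lattice points parallel to the first axis, $\ell$ increases in steps smaller than $1$. For large $k$ it starts below $0$ and ends above $d$. So every row contains a good point, and
$$\mathbf P\big(b(M(t))\ge ck^{N-2}\big)\ge ck^{-N}.$$

By (a), Theorem 4.3 fails for every $p>4$ when $N=2$. By (b), it fails for every $p>N/(N-2)$ when $N\ge3$.

The translations used lie within distance $O(k^{-2})$ of the origin in (a), and within $O(k^{-1})$ in (b). Take $\sigma=k^{-2}$ and $\sigma=k^{-1}$, respectively, and rescale the configuration by a fixed factor. This shows that for $m=2$ the exponent of $1/\sigma$ in Corollary 4.4 cannot be smaller than $1/2$ when $N=2$, or than $N-2$ when $N\ge3$.

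**Remark.** Two questions are not settled here. For $N=3$ we do not know whether Theorem 4.3 holds with $p=3$. For $m\ge3$ the constant $2^m$ in (2) is optimal when $m\le N$, but we have not determined the best tail exponent, which may be larger than for two equations.
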